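# Asynchronous Multi-player Bandits under Overload: Two Arms Are Harder than Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Zhao, Li and Wang (2025) study $K$-armed bandits in which $M$ players join and leave without a global clock. They obtain regret $\tilde O(M\sqrt T+M/\Delta^2)$ when at most $K/2$ players are active at once. We study what is possible with no bound on the load. The players are anonymous, use private randomness, share the arm labels, and must pull whenever active. Their schedule is fixed in advance.

For two arms, we prove that no algorithm can adapt to $M$. Every algorithm has a number $B$ such that, for all $M\gtrsim\sqrt T\ln T$, its worst-case regret is $\Omega(\Delta\min\{T,\ T/B+MB/\ln T\})$, even if nobody leaves. In particular, a guarantee $\tilde O(M^\beta\sqrt T)$ requires $\beta\ge(\sqrt5-1)/2$. When the two means are fixed and known up to order, these bounds are tight up to logarithms for $\sqrt T\le M\le T$.

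A third arm removes the obstruction. For $K\ge3$ arms with unknown distinct means, we obtain regret $\tilde O(\sqrt{MT}+M/\Delta^2)$ at any load, knowing only $K$ and $T$. Here $\Delta$ is the smallest gap between two means, and $\tilde O$ hides polynomials in $K$ and $\ln T$.

## 1 Introduction

Multi-player bandits model devices that share wireless channels. Each device picks a channel at every step, and devices that pick the same channel receive nothing. In an open network, the devices also arrive and depart on their own schedules.

Fan et al. (2025) treat this setting without a global clock. Their algorithm ACE detects departures by probing occupied arms with a probability $\varepsilon$ fixed in advance. Its regret is
$$O\big(m^{3/2}M\sqrt{T\ln T}+mKM\ln T/\Delta^2\big)$$
plus lower-order terms. It requires a bound $m\le K/2$ on the number of active players.

An open network cannot enforce such a bound. When players outnumber arms, the best allocation gives each of the top $K-1$ arms to one player and puts everyone else on the worst arm. We ask how well decentralized players can track this allocation. Earlier work is discussed in Appendix A.

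### 1.1 Our Contribution

Overload creates two difficulties.

(i) A player who keeps colliding learns nothing. She cannot fall silent, so backing off from one arm means jamming another.

(ii) The right probing rate depends on the turnover of players, which nobody knows.

With two arms, we show that these difficulties have a polynomial cost. Uninformed newcomers can jam one arm while earlier players jam the other, leaving no arm on which to resolve the conflict. Every algorithm is therefore committed in advance to a trade-off like the one that $\varepsilon$ sets in ACE. With three arms, some arm lies outside both crowds, and we use it to tune the probing rate and to inform newcomers.

| | Load | Further conditions | Dependence on $M,T$ |
|---|---|---|---|
| Rosenski et al. (2016) | $\le K$ | global clock; known bounds on gap and turnover | $\tilde O(\sqrt{MT})$ |
| Boursier and Perchet (2019) | $\le K$ | no departures | $O(M^2\ln T)$ |
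| Fan et al. (2025) | $\le K/2$ | | $\tilde O(M\sqrt T)$ |
| **Theorem 1** | any | $K=2$; $M\gtrsim\sqrt T\ln T$ | $\tilde\Omega(\min\{T,MB+T/B\})$ for some $B$ |
| **Theorem 2** | any | $K=2$; means known up to order | $\tilde O(MB+T/B)$ for any chosen $B$ |
| **Theorem 3** | any | $K\ge3$ | $\tilde O(\sqrt{MT})$ |

## 2 Preliminaries

There are $K$ arms with common labels $1,\dots,K$. Each arm has i.i.d. rewards in $[0,1]$, independently of the other arms. The sorted means are $\mu_{(1)}>\dots>\mu_{(K)}$, and $\Delta:=\min_i(\mu_{(i)}-\mu_{(i+1)})$.

A *schedule*, fixed before the game, makes each player $j\in[M]$ active on an interval $[T^j_{\rm start},T^j_{\rm end}]\subseteq[1,T]$. At each active step she pulls an arm $\pi^j(t)$. She observes a collision indicator $\eta^j(t)$ and a reward $r^j(t)$, which is zero in a collision. All players run the same algorithm with independent private randomness. They know $K$, $T$ and their own histories. They do not know $t$, $M$ or the schedule.

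This is the model of Fan et al., except that the number $m_t$ of active players is unrestricted. Let $V(n)=\sum_{i\le n}\mu_{(i)}$ for $n\le K$, and $V(n)=V(K-1)$ for $n>K$. This is the best expected reward that $n$ coordinated players can collect in one step. The regret is
$$R(T):=\sum_{t\le T}V(m_t)-\mathbb E\sum_{t\le T}\ \sum_{j\text{ active at }t}r^j(t).$$
It agrees with their definition whenever $m_t\le K$. Given the pulls, the expected loss of a step lies in $[0,K]$.

**Remark 1.** Under heavy load, an algorithm must use the labels. Suppose that it is invariant under relabelling, as uniform exploration is, and start $n$ players together. Along the all-collision history, each pull is uniform. The probability that anybody is ever alone is therefore at most $Tn(1-1/K)^{n-1}$. Thus $O(K\ln T)$ players already cause linear regret.

## 3 Lower Bound

Let $K=2$, and fix two reward distributions whose means differ by $\Delta$. The algorithm may know both distributions, but not which arm has which. Let $R^\star(M)$ be its largest regret over the two assignments and all schedules with at most $M$ players.

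**Theorem 1.** *There are absolute constants $c,C_0,T_0>0$ such that the following holds for $T\ge T_0$. For every algorithm there is an integer $B\in[1,\sqrt T]$ such that, for all $M\ge M_0:=\lceil C_0\sqrt T\ln T\rceil$,*
$$R^\star(M)\ \ge\ c\,\Delta\min\Big\{T,\ \frac TB+\frac{MB}{\ln T}\Big\}.$$
*The bound holds even for schedules in which nobody leaves before $T$.*

**Proof.** Let $\tau=\lceil\sqrt T\rceil$. A player's *script* is the sequence of her first $\tau$ pulls if every pull is reported as a collision. It depends only on her private randomness, so scripts are i.i.d. She follows her script up to and including her first collision-free pull.

Let $n_k$ be the number of entries of a script equal to $k$. Define $B$ as the least positive integer such that
$$\Pr[n_k\le B]\ge 1/2\quad\text{for some }k\in\{1,2\}.$$
Since $n_1+n_2=\tau$, we have $B\le\tau/2\le\sqrt T$.

If $B$ is small, newcomers rarely leave one arm, and they can block it when it is the better arm. If $B$ is large, a thin stream of newcomers can jam both arms. The next two lemmas, proved in Appendix B, make this precise.

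**Lemma 1.** *If $B\le\tau/4$, then some assignment and some schedule with at most $47\tau$ players and no departures give regret at least $\Delta T/(48B)$.*

**Lemma 2.** *Let $W=(\lceil\log_2\tau\rceil+3)\tau$ and $H=\min\{T,\lfloor MB/(256\ln T)\rfloor\}$. If $B\ge2$, $M\ge192W$ and $H\ge2W$, then some schedule with at most $M$ players and no departures gives regret at least $\Delta H/4$.*

Choose $C_0$ so that $M_0\ge192W$. If $B>\tau/4$, then $H=\Omega(T)$ and Lemma 2 proves the theorem.

Otherwise Lemma 1 supplies the term $T/B$. Lemma 2 supplies the term $\min\{T,MB/\ln T\}$, unless $B=1$ or $H<2W$. If $B=1$, then $T/B=T$ already. If $H<2W$, then $M\ge192W$ forces $B=O(\ln T)$, so $MB/\ln T=O(W)=O(T/B)$. ∎

Every value of $B$ can be matched. The proof is in Appendix D.

**Theorem 2.** *Fix the two distributions as above. For every integer $B\ge1$ there is an algorithm with $R^\star(M)=\tilde O(MB+T/B)$ for all $M$. Here the hidden factor is polynomial in $\ln T$ and $1/\Delta$.*

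**Corollary 1.** *Fix the two distributions, let $\beta,\gamma\ge0$, and consider guarantees that hold simultaneously for all $\sqrt T\le M\le T$.*

1. *$R^\star(M)=\tilde O(M^\beta\sqrt T)$ is achievable if and only if $\beta\ge(\sqrt5-1)/2$.*
2. *$R^\star(M)=\tilde O(T^\gamma\sqrt{MT})$ is achievable if and only if $\gamma\ge1/12$.*

**Proof.** Take $B$ from Theorem 1 and put $M_1=\max\{M_0,\lceil T/B\rceil\}=\tilde O(T/B)$. Then $R^\star(M_0)=\Omega(T/B)$ and $R^\star(M_1)=\Omega(T/\ln T)$.

The first guarantee implies $T/B=\tilde O(T^{(1+\beta)/2})$ and $\sqrt T=\tilde O((T/B)^\beta)$. Hence $\beta(1+\beta)\ge1$. The second implies $T/B=\tilde O(T^{\gamma+3/4})$ and $B=\tilde O(T^{2\gamma})$. Hence $\gamma\ge1/12$.

Conversely, Theorem 2 gives regret $\tilde O(\min\{T,MB\}+T/B)$. For part 1, let $\beta^2+\beta=1$, take $B=\lceil T^{(1-\beta)/2}\rceil$, and use $\min\{T,MB\}\le(MB)^\beta T^{1-\beta}$. For part 2, take $B=\lceil T^{1/6}\rceil$ and use $\min\{T,MB\}\le\sqrt{TMB}$. In both cases, $T/B$ is within the claimed bound because $M\ge\sqrt T$. ∎

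## 4 Algorithm

Now let $K\ge3$. We describe **Self-Tuning Exploration with Parking (STEP)**. Newcomers gather on arm 1. They obtain the ranking of the arms either by sampling or from a player who already has it. They then park on the worst arm and move up when a better arm is vacant.

### 4.1 Notations

Let $L=\lceil C\ln T\rceil$ for a sufficiently large absolute constant $C$. Put
$$Q=4K^2,\qquad g=K(Q+2)L,\qquad N=2K^{10}L,\qquad h=2g+N(Q+1)+Q.$$

Give each ordered pair of distinct arms the *lag* $\rho(a,b)=2(K^2+(a-1)K+b)$. The lags are distinct even numbers in $(Q/2,Q]$. A ranking $\sigma$, listed from best to worst, is encoded by
$$\mathcal L(\sigma)=\{\rho(a,b):\sigma\text{ puts }a\text{ above }b\}.$$

A player is in one of $K+2$ states: *waiting*, *alternating*, or holding a *rank* $i\in[K]$. She starts out waiting. A player with a rank stores a ranking $\sigma$ and is called *informed*. She is *parked* if $i=K$, and *seated* on arm $\sigma(i)$ if $i<K$.

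Each player divides her life into *frames* of $2h$ steps, and groups consecutive frames into *spells*. In the $n$-th frame of a spell she explores with probability
$$\varepsilon=\min\{n^{-1/2},\ 2^{-\lfloor F/L\rfloor}\},$$
where $F$ counts the *flags* raised so far in that spell. She decides by comparing $\varepsilon$ with a fresh uniform variable. An exploration occupies the first $h$ steps of the frame. Section 4.3 says when flags are raised and when spells end.

### 4.2 Exploitation Phase

At every step outside an exploration, the state determines the pull.

- A **waiting** player pulls arm 1.
- An **alternating** player stores a parity class of her steps, called *open*. She pulls arm 1 on open steps and arm 2 on the others.
- A **parked** player pulls $\sigma(K)$.
- A player **seated** on $k$ draws a uniform $\rho\in\mathcal L(\sigma)$ at each step $t$. If she collided on $k$ at step $t-\rho$, then with probability $1/(4K)$ she *yields* by pulling $\sigma(K)$. In all other cases she pulls $k$.

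A seated player thus answers collisions at delays that encode her ranking.

### 4.3 Exploration Phase

The explorer $j$ pulls arm 2 for $g$ steps and then arm 3 for $g$ steps. She raises a flag if all these $2g$ pulls collide.

For the remaining $h-2g$ steps she pulls independent uniform arms. The first $N(Q+1)$ of these steps form her *window*. It consists of $N$ blocks of odd length $Q+1$, which end at steps $t_1,\dots,t_N$. Each parity class contains $n_0=N(Q+1)/2$ window steps. She extracts three things from the window.

- **Vacancies.** Arm $k$ *looks free* on a parity class if she has at most $n_0/(2K^2)$ collisions on $k$ in that class.
- **Lags.** She *hears* a lag $\rho$ if, for some arm $k$,
$$\Gamma_{k,\rho}:=\sum_{n\le N}\Big(\mathbb 1[\pi^j(t_n-\rho)=k]-\frac1K\Big)\,\mathbb 1[\pi^j(t_n)=k,\ \eta^j(t_n)=0]\ \ge\ \frac{N}{32K^5}.$$
- **Samples.** If she is uninformed and had a collision-free pull of every arm, she stores the first such reward from each arm as one *sample set*. After $n$ sample sets, her confidence intervals are $\hat\mu_k\pm\sqrt{6\ln T/n}$.

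At the end of the exploration she applies the first rule that fits, if any.

1. If she is uninformed and hears exactly $\mathcal L(\sigma)$ for some $\sigma$, she parks with ranking $\sigma$.
2. If she is uninformed and her confidence intervals are pairwise disjoint, she parks with the ranking they define.
3. If she is waiting and arm 2 looks free on some class, she becomes alternating with that class open.
4. If she has rank $i$ and some $\sigma(i')$ with $i'<i$ looks free on some class, she takes the least such rank $i'$.

Her spell ends with this frame if she changed state or stored a sample set. The *state of a spell* is her state at the start of its frames.

**Remark 2.** Two explorations that start together always flag each other. An isolated exploration is almost never flagged, because arms 2 and 3 cannot both be the worst arm. Flags therefore measure congestion among explorers, however many players are waiting or parked.

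## 5 Theoretical Analysis

**Theorem 3.** *For $K\ge3$ and every schedule with $M$ players, STEP satisfies*
$$R(T)=\tilde O\big(\sqrt{MT}+M/\Delta^2\big),$$
*where the hidden factor is polynomial in $K$ and $\ln T$ only.*

**Proof.** Since $R(T)\le KT$, we may assume $K,M\le T$. We want three invariants among the active players:

- **(I1)** every stored ranking is correct;
- **(I2)** all alternating players have the same open steps;
- **(I3)** no two players are seated on the same arm.

We analyse a modified run in which any state change that would break an invariant is cancelled. Simultaneous changes are examined in a fixed order. The real and modified runs coincide until the first cancellation.

A frame of player $j$ starting at $s$ is *quiet* if $[s,s+h]$ contains no player's first or last step, and no exploration step of another player. A state is *ready* at a step in the following cases.

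- **(a)** If somebody is seated on an arm other than 1, then waiting and alternating are ready.
- **(b)** If nobody is, then the first occupied state in the list "parked, waiting, alternating" is ready.
- **(c)** If everyone is informed and rank $i'$ is unoccupied, then every rank $i>i'$ is ready.

Let $S=M/\Delta^2$. Let $X$ be the total number of explorations, and let $U$ be the number of steps at which some active player is uninformed. Appendix C proves the next three lemmas.

**Lemma 3.** *With probability at least $1-T^{-3}$, all of the following hold. No change is cancelled. No player stores more than $1+96\ln T/\Delta^2$ sample sets. Every exploration in a quiet frame raises no flag, and it ends the spell if the explorer's state is ready at the start of the frame.*

**Lemma 4.** *With probability at least $1-2T^{-3}$, every spell with $n$ frames, of which $z$ are not quiet, has at most $L(\sqrt n+z)$ quiet frames at whose start its state is ready.*

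**Lemma 5.** $\mathbb EX=\tilde O\big(\sqrt{MT}+S+\sqrt{S\,\mathbb EU}\big)$.

*Decomposing the regret.* Let $\mathcal Z$ be the set of steps within distance $2h$ of an exploration step or of a player's first or last step. Then $|\mathcal Z|\le5h(X+2M)$. For a state $x$, let $\mathcal A_x$ be the set of steps outside $\mathcal Z$ at which $x$ is occupied and ready. Put
$$\mathcal H=\mathcal Z\cup\bigcup_x\mathcal A_x .$$

By (a) and (b), every step with an uninformed player lies in $\mathcal H$, so $U\le|\mathcal H|$.

At a step outside $\mathcal H$, everyone is informed, and by (c) the occupied ranks form an initial segment of $[K]$. During the previous $Q$ steps, the arm of a seated player was pulled by nobody else, so nobody yields. The allocation is therefore optimal. Hence
$$R(T)\le K\,\mathbb E|\mathcal H|+1.$$

*Bounding $\mathcal A_x$.* Work on the events of Lemmas 3 and 4. Let $I$ be the time interval of a spell in state $x$. A step of $\mathcal A_x\cap I$ lies in a quiet frame at whose start $x$ is ready. A frame that is not quiet has its first step in $\mathcal Z$. Lemma 4 therefore gives
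$$|\mathcal A_x\cap I|\le2hL\big(\sqrt{|I|}+|\mathcal Z\cap I|\big).$$

The spells in state $x$ cover $\mathcal A_x$. In a minimal subcover by intervals, each step lies in at most two intervals. Summing over such a subcover gives
$$|\mathcal A_x|\le2hL\Big(2|\mathcal Z|+\sum_I\sqrt{|I|}\Big).$$

If $x$ is a rank, there are at most $M$ spells in state $x$, and Cauchy–Schwarz bounds the last sum by $\sqrt{2MT}$. Otherwise there are $\tilde O(S)$ such spells, all contained in $\mathcal H$, and the sum is $\tilde O(\sqrt{S|\mathcal H|})$.

Taking expectations, and using Lemma 5 and Jensen's inequality, we obtain
$$\mathbb E|\mathcal H|=\tilde O\Big(\sqrt{MT}+S+\sqrt{S\,\mathbb E|\mathcal H|}\Big).$$
Solving this inequality gives $\mathbb E|\mathcal H|=\tilde O(\sqrt{MT}+S)$. ∎

**Remark 3.** A routine argument shows that the term $\sqrt{MT}$ is necessary for $2\le M\le T$. Give each of $\lfloor M/2\rfloor$ successive pairs of players $u$ intervals of length $u=\lfloor\sqrt{2T/M}\rfloor$. If every interval contains a collision with probability at least $1/2$, the pair loses at least $\Delta u/2$. Otherwise, remove a random member of the pair just before an interval where this fails. If the interval would have been collision-free, the survivor behaves as before. At most one of the two would have been on the best arm at each step, so the expected loss is at least $\Delta u/4$. The total is $\Omega(\Delta\sqrt{MT})$.

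## 6 Conclusion

For $K\ge3$, the load assumption of Fan et al. can be removed, and their factor $M$ in front of $\sqrt T$ can be lowered to $\sqrt M$. For $K=2$, the two improvements are incompatible: without a load bound, the exponent of $M$ is at least $0.618\ldots$

The polynomial in $K$ hidden in Theorem 3 is much larger than that of ACE, and our $\Delta$ involves all gaps rather than only the top $m$. For two arms, we have proved tightness only for $M\ge\sqrt T$ and for means known up to order.

## Appendix A: Related Work

**Bandits.** The closest work is Fan et al. (2025). We take from it the model, uniform exploration, rare probing, and thresholds on collision counts. Claiming an arm after finding it free goes back to Musical Chairs (Rosenski et al., 2016). Boursier and Perchet (2019) developed communication through deliberate collisions.

Lugosi and Mehrabian (2022, Section 4.3) allow more players than arms in the synchronous game, with bounds exponential in the ratio of players to arms. Our benchmark follows theirs. Richard et al. (2024) study large populations with random activations and a central coordinator. We know of no earlier regret bound that combines forced pulls, unrestricted load, and arbitrary arrivals and departures.

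**Contention resolution.** Halving a rate after collisions is exponential backoff (Metcalfe and Boggs, 1976), and self-sustaining jams underlie its instability (Aldous, 1987). Analysing the all-collision history is a standard device; see, for example, the ghost process of Bender et al. (2026). Cai et al. (2026) study the value of a global clock. Stations in these models may stay silent. Our players cannot, and they do not initially know which arm is harmless to jam.

## Appendix B: Proofs for the Lower Bound

### Proof of Lemma 1

Let $k$ satisfy $\Pr[n_k\le B]\ge1/2$, and make $k$ the worse arm. Start $4\tau+3$ players at step 1. With three or more players, at most one is collision-free at any step. Call a step *wasted* unless exactly one player pulls the better arm. Each wasted step loses at least $\Delta$.

Divide time into blocks of length $2\tau$, and suppose that all arrivals before some block have been fixed. Call those players, including the initial ones, *old*. Let run I have no further arrivals, and let $Y$ be its set of wasted steps in this block.

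**Claim.** *If $\mathbb E|Y|<\tau/(8B)$, then adding $32B$ players at a suitable fixed step of the block makes its expected number of wasted steps at least $\tau/12$.*

In run II, add these players at a uniform step $s$ in the first half of the block. Couple the runs by using the same rewards and the same randomness for the old players.

In each run, at most $2\tau$ old players have a collision-free pull during the block. So at least three old players see only collisions throughout the block in both runs. These three act identically in the two runs. At a step outside $Y$, at most one of them pulls the better arm. Therefore
$$\text{in run II, at least two old players pull }k\text{ at every step of the block outside }Y.\tag{1}$$

Call a newcomer *useful* if her script has $n_k\le B$ and, when started at $s$, does not prescribe $k$ at any step of $Y$. The set $Y$, the step $s$ and the script are independent. She is therefore useful with probability at least
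$$\frac12-\frac{B\,\mathbb E|Y|}{\tau}\ge\frac38 .$$
The number of useful newcomers has mean at least $12B$ and is at most $32B$. Hence it is at least $8B$ with probability at least $1/6$.

On that event, fix $8B$ useful newcomers. Call a step of $[s,s+\tau)$ *exceptional* if at least $4B$ of their scripts prescribe $k$ there. Their scripts contain at most $8B^2$ entries equal to $k$, so at most $2B$ steps are exceptional.

We show by induction that, within $[s,s+\tau)$, these players can have their first collision-free pull only at exceptional steps. If this holds before a non-exceptional step $t$, then at most $2B$ of them have had such a pull. More than $4B$ of their scripts prescribe the better arm at $t$, so more than $2B\ge2$ of them pull it and collide. Those who follow their scripts onto $k$ collide by (1). This completes the induction.

It also shows that every non-exceptional step of $[s,s+\tau)$ is wasted. There are at least $\tau-2B\ge\tau/2$ such steps. Multiplying by $1/6$ and fixing the best value of $s$ proves the claim.

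Now build the schedule block by block. Add a batch of $32B$ players whenever the claim applies, and stop after $\lceil\tau/B\rceil$ batches. The construction uses only expectations, so the schedule is fixed in advance. Later arrivals do not affect earlier blocks. The number of players is at most
$$4\tau+3+32B(\tau/B+1)\le47\tau.$$

If all batches are used, the expected number of wasted steps is at least $\tau^2/(12B)\ge T/(12B)$. Otherwise each of the at least $T/(4\tau)$ full blocks contributes at least $\tau/(12B)$, for a total of at least $T/(48B)$. ∎

### Proof of Lemma 2

For each arm $k$, let a player *mark* the first $\min\{n_k,B\}$ pairs $(t,k)$ at which her script prescribes $k$. She makes at most $2B$ marks. By minimality of $B$, we have $\Pr[n_k\ge B]>1/2$ for both arms. So she makes at least $B/2$ marks on each arm in expectation.

Let the numbers of arrivals at the steps $t\le H$ be independent Poisson variables with means
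$$\frac{32\ln T}{B}+24\cdot\mathbb 1[t\le W].$$
The expected total is at most $M/4$, so the total exceeds $M$ with probability at most $1/4$.

For $\tau<t\le H$, the number of players marking $(t,k)$ is Poisson with mean at least $16\ln T$. For $\tau<t\le W$, the mean is also at least $12B$. Recall that $\Pr[\mathrm{Poi}(\lambda)\le\lambda/2]\le e^{-\lambda/8}$. So with probability at least $3/4-2/T\ge1/2$, all of the following hold:

- there are at most $M$ players;
- every pair $(t,k)$ with $\tau<t\le H$ is marked at least twice;
- every pair $(t,k)$ with $\tau<t\le W$ is marked at least $6B$ times.

Work on this event. Say that a player *escapes* at $(t,k)$ if her first collision-free pull is on $k$ at step $t$, within her first $\tau$ steps. Let $x_i$ count the escapes during $(i\tau,(i+1)\tau]$, and put $J=W/\tau-1$. Clearly $x_0\le2\tau$.

Suppose that somebody escapes at $(t,k)$. Every other player marking $(t,k)$ must have left her script, since otherwise there would be a collision. Thus all players marking $(t,k)$ escape during $(t-\tau,t]$. Different escapes use different pairs. Counting marks gives, for $1\le i\le J$,
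$$6B\,x_i\le2B\,(x_{i-1}+x_i).$$
Hence $x_i\le x_{i-1}/2$. Since $2^J\ge4\tau$, it follows that $x_J=0$.

We now use induction on $t\in(W,H]$. Nobody escaped during the preceding $\tau$ steps, so every player marking $(t,1)$ or $(t,2)$ follows her script. Both arms have collisions, and nobody escapes at $t$.

No reward is therefore collected during $(W,H]$, and the loss is at least $\mu_{(1)}(H-W)\ge\Delta H/2$. Replace any schedule with more than $M$ players by the empty schedule. The average regret is still at least $\Delta H/4$, and some fixed schedule attains this bound. ∎

## Appendix C: Proofs for STEP

Write $w$ for the worst arm and $\mathcal L^*$ for the set of lags of the true ranking. All statements concern the modified run, in which (I1)–(I3) always hold. If nobody is alternating, either parity class may be regarded as open.

### Proof of Lemma 3

Condition on the uniform variables that decide whether to explore. Quietness of a frame starting at $s$ is then known at $s$. Indeed, the value of $\varepsilon$ for any frame starting by $s+h$ depends only on steps before $s$.

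Each estimate below fails with probability at most $2T^{-12}$ when $C$ is large. There are $O(T^5)$ estimates, so a union bound suffices.

**Step 1: a pull has limited influence.** Fix all other randomness, and change an explorer's pull at a window step $u$. States and exploration decisions at step $t$ depend only on steps before $t-Q$, so they are unchanged through $u+Q$. The only faster reaction is yielding, whose lags lie in $\mathcal L^*\subset(Q/2,Q]$. Two successive reactions take more than $Q$ steps. Hence
$$\text{pulls at a step }t\in(u,u+Q]\text{ can change only if }t-u\in\mathcal L^*.\tag{2}$$

**Step 2: rankings are correct.** Let $\rho\notin\mathcal L^*$. By (2), the two factors in each term of $\Gamma_{k,\rho}$ are independent given the history before that block. Each term therefore has conditional mean zero. By the Azuma–Hoeffding inequality, $\Gamma_{k,\rho}$ reaches the threshold with probability at most $e^{-\Omega(N/K^{10})}=e^{-\Omega(L)}$. So only true lags are heard, and rule 1 is correct.

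A reward received in a window influences no pull before that exploration ends. The stored rewards from each arm are thus i.i.d., and Hoeffding's inequality makes all confidence intervals valid. So rule 2 is correct. It applies as soon as more than $96\ln T/\Delta^2$ sample sets are stored.

**Step 3: no other change is cancelled.** By Azuma–Hoeffding, each collision count in the vacancy test differs from the sum of its one-step conditional probabilities by less than $n_0/(4K^2)$.

Suppose that $j'\ne j$ is seated on $k$ when an exploration of $j$ ends. Throughout that exploration, $j'$ was either seated on $k$ or exploring. This is also true if she takes the seat at that very moment. So at all but $2g\le n_0/4$ of its steps, she pulls $k$ with conditional probability at least $1/K$.

In either parity class, the conditional probabilities that $j$ collides on $k$ then sum to at least $3n_0/(4K^2)$. So $k$ does not look free, and rule 4 respects (I3).

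The same argument applies to arm 2 on the non-open class of an alternating player $j'$. So rule 3 respects (I2).

**Step 4: quiet explorations raise no flag.** In a quiet exploration, the other players keep their states and follow Section 4.2. Choose $k\in\{2,3\}\setminus\{w\}$. On open steps, the only other player who can pull $k$ is one seated there. If there is none, the explorer has a collision-free pull.

Otherwise, split the explorer's $g$ consecutive pulls of $k$ into $KL$ stretches of length $Q+2$. One of the last two steps of each stretch is open. At the earlier step selected by her lag, the seated player was on $k$, and so collided, with probability at least $1/2$. She therefore yields at the open step with probability at least $1/(8K)$, given the history before the stretch. A flag has probability at most $e^{-L/8}$.

**Step 5: quiet explorations in ready states end the spell.**

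*Case (a).* Let a player be seated on $k\ne1$, and fix $\rho\in\mathcal L^*$. Apart from her and the explorer, only alternating players can pull $k$, and only if $k=2$ and the step is not open. If they pull $k$ at $t_n$, the $n$-th term of $\Gamma_{k,\rho}$ is zero.

Consider any other $t_n$. There are at least $N/2$ of them, since the block length is odd. The lags are even, so no alternating player pulls $k$ at $t_n-\rho$ either.

Let $\xi=\mathbb 1[\pi^j(t_n-\rho)=k]$, and let $I_{\rho'}$ indicate that the seated player collided on $k$ at $t_n-\rho'$. Given the history before the block, the $n$-th term has mean
$$\frac1K\cdot\frac1{4K|\mathcal L^*|}\sum_{\rho'\in\mathcal L^*}\mathbb E\big[(\xi-1/K)\,I_{\rho'}\big].$$

For $\rho'\ne\rho$ we have $|\rho-\rho'|<Q/2$, so $I_{\rho'}$ is independent of $\xi$ by (2), and the summand vanishes. For $\rho'=\rho$, the variable $I_\rho$ equals $\xi$ times an independent indicator of mean at least $1/2$. That summand is at least $1/(4K)$.

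Since $|\mathcal L^*|\le K^2/2$, the term has mean at least $1/(8K^5)$. The conditional means sum to at least $N/(16K^5)$, which is twice the threshold. By Azuma–Hoeffding every true lag is heard, so rule 1 applies.

*Case (b), parked.* Nobody else pulls an arm $k\in\{2,3\}\setminus\{w\}$ on open steps. It looks free, so rule 4 applies.

*Case (b), waiting.* Nobody is parked, and at most one player is seated, on arm 1. On open steps, another player can pull arm 2 only if this seated player yields. The conditional collision probabilities sum to at most $n_0/(4K^2)$. So arm 2 looks free, and the explorer changes state.

*Case (b), alternating.* All other players are alternating, except possibly one seated on arm 1. Each arm is avoided by the alternating players at $N/2$ or more of the steps $t_n$. At each such step, the explorer is alone on that arm with probability at least $1/(8K^3)$, given the history before the block.

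The worst case is arm 1 with a seated player. There we need an earlier collision, a yield, and a pull of arm 1, which contribute factors $1/(2K)$, $1/(4K)$ and $1/K$. Hence the explorer stores a sample set, except with probability $Ke^{-\Omega(L)}$.

*Case (c).* Nobody else pulls $\sigma(i')$, so rule 4 applies. ∎

### Proof of Lemma 4

Fix a player. At the start $s$ of each of her frames, reveal the past and the other players' exploration variables for frames starting by $s+h$. Her frames are $2h$ steps apart, so this defines a filtration. It determines quietness, readiness and $\varepsilon$, and she still explores with conditional probability $\varepsilon$.

Fix a range of consecutive frames. Select either those that are not quiet, or those that are quiet and start in a ready state. Let $A$ count her explorations in the selected frames, and let $\bar A$ be the sum of their probabilities. The supermartingales $e^{A-2\bar A}$ and $e^{\bar A/2-A}$ show that
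$$A\le2\bar A+L/2\qquad\text{and}\qquad\bar A\le2A+L/2,\tag{3}$$
except with probability $2e^{-L/4}$. Take a union bound over all players, ranges and selections, and intersect with the event of Lemma 3.

Suppose that $\lfloor F/L\rfloor$ reaches $i\ge1$ in a spell. Then $L$ flags were raised while $\varepsilon\le2^{1-i}$, all in frames that are not quiet. By (3), $L\le2^{2-i}z+L/2$, so $2^i\le8z/L\le z$. Hence $\varepsilon\ge1/(\sqrt n+z)$ throughout the spell.

The spell contains at most one exploration in a quiet ready frame, since such an exploration ends it. By (3), the values of $\varepsilon$ in the quiet ready frames sum to at most $2+L/2\le L$. There are therefore at most $L(\sqrt n+z)$ such frames. ∎

### Proof of Lemma 5

Discard each player's last frame, which removes at most $M$ explorations. Treat the informed and the uninformed players as two separate groups. For one group, let $\lambda_t=\sum_j\varepsilon_j$, summed over its retained frames that start at $t$.

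Explorations that start together are all flagged. Given the past, the expected number of flags from these frames is at least
$$\sum_j\varepsilon_j\big(1-e^{-(\lambda_t-\varepsilon_j)}\big)\ \ge\ \frac12\Big(\min\{\lambda_t,\lambda_t^2\}-\sum_j\varepsilon_j^2\Big).$$

A spell raises at most $L\lceil\log_2T\rceil$ flags before $\varepsilon\le1/T$. Each player makes at most one exploration in expectation at rates $\varepsilon\le1/T$. Moreover, the values $\varepsilon^2$ sum to at most $1+\ln T$ over a spell. Therefore
$$G:=\mathbb E\sum_t\min\{\lambda_t,\lambda_t^2\}=\tilde O\big(M+\mathbb E[\text{number of spells of the group}]\big).$$

Separating the steps with $\lambda_t>1$ and applying Cauchy–Schwarz to the rest gives
$$\mathbb E\sum_t\lambda_t\le G+\sqrt{G\cdot\mathbb E|\{t:\lambda_t>0\}|}.$$

The informed group has at most $KM$ spells, and $\lambda_t>0$ on at most $T$ steps. By Lemma 3, the uninformed group has $\tilde O(S)$ spells in expectation, and $\lambda_t>0$ on at most $U$ steps. Adding the two bounds proves the lemma. ∎

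## Appendix D: Proof of Theorem 2

We may assume $M\le T$. With $L$ as in Section 4.1, put
$$r=\lceil L/\Delta^2\rceil,\qquad P=4Br,\qquad p(a)=\min\{1/2,\ 16LP/a\}.$$

**The algorithm.** At her $a$-th step, each player tosses a coin that shows heads with probability $p(a)$. She starts out waiting.

- A **waiting** player pulls arm 2 on heads, and also when her previous pull was a collision-free pull of arm 2. Otherwise she pulls arm 1. After a *run* of $r$ consecutive collision-free pulls of arm 2, she compares their average with the midpoint of the two known means. If it is larger, she becomes the owner of arm 2. Otherwise she becomes a resident, and the translates of this run by multiples of $P$ are her *pauses*.
- A **resident** pulls arm 1 during pauses, and arm 2 at the steps adjacent to a pause. At all other steps she pulls arm 2 on tails and arm 1 on heads. If such a pull on heads is collision-free, she becomes the owner of arm 1.
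- An **owner** pulls her arm until she leaves.

**Correctness.** Except with probability $T^{-2}$, all comparisons are correct and nobody tosses $r$ consecutive heads. A resident is then absent from arm 2 for $r$ consecutive steps only if these steps are exactly a pause. So all residents have the same pauses. Only the better arm can have an owner, and it has at most one.

**Clean blocks.** Let $\lambda_t$ be the sum of the heads probabilities at step $t$. This is deterministic, and $\sum_t\lambda_t=\tilde O(MB)$. Since $\lambda_t$ increases only at arrivals, the steps with $\lambda_t>1/(2r)$ form at most $M$ intervals of total length $\tilde O(MB)$. Call these steps *special*, together with the at most $4M$ steps of arrivals, departures and state changes.

Partition time into blocks of length $n$, where $n=2r$ or $n=P$. A block is *clean* if neither it nor a neighbouring block contains a special step. The remaining blocks have total length $\tilde O(MB)$.

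**Chances.** Suppose that $\sum_{u\in[t,t+r)}\lambda_u\le1/2$. Step $t$ is a *chance* in two situations:

- for a waiting player, if arm 2 has no owner, nobody is continuing a run, and every resident begins a pause at $t$;
- for a resident, if all active players are residents and none is in or adjacent to a pause.

At a chance, suppose that she tosses heads and nobody else does during $[t,t+r)$. Then she changes state or leaves by $t+r$. At age $a$, this has conditional probability at least $p(a)/2$.

In each state, select her chances greedily, at least $r$ steps apart. The values $p(a)$ at the selected chances sum to more than $L$ with probability at most $e^{-(L-1)/2}$. We exclude this event for all players and both states.

Every chance lies in the block of a selected chance or in the next block. So in an initial interval $I$ of her life, the number of blocks containing a chance for her is at most
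$$4L/p(|I|)\le8L+|I|/(4P).$$

Now take one initial interval per player, and let $\mathcal U$ be their union. Suppose that each block in some family meets $\mathcal U$ and contains a chance for every player whose interval meets it, within that interval. Summing over a minimal subcover of $\mathcal U$ bounds the size of the family by
$$8LM+|\mathcal U|/(2P).\tag{4}$$

**Arm 2 is better.** There are no residents. Take $n=2r$, and consider a clean block with active players and no owner. No run is completed in it, so at one of its first $r+1$ steps nobody is continuing a run. That step is a chance for everyone.

Apply (4) to the intervals during which players wait. These blocks have total length $\tilde O(M+T/B)$. When there is an owner, the allocation is optimal unless somebody tosses heads, which happens at $\tilde O(MB)$ steps in expectation.

**Arm 1 is better.** First let $\mathcal U$ be the union of the waiting intervals, and take $n=P$. Every clean block that meets $\mathcal U$ contains a chance for all waiting players. If there are no residents, this follows as above. Otherwise take the first step of a pause: the residents pulled arm 2 just before it, so no run continues. By (4),
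$$|\mathcal U|\le\tilde O(MB)+8LMP+|\mathcal U|/2,$$
and hence $|\mathcal U|=\tilde O(MB)$.

Next take $n=2r$. A clean block in which all active players are residents contains a chance for each of them. Apply (4) to the intervals from arrival until ownership or departure. Such blocks, when they have active players, have total length $\tilde O(M+T/B)$.

At every remaining step with active players, arm 1 has an owner and everyone else is a resident. The allocation is optimal except on heads and during pauses. The common pattern of pauses changes at most $M$ times, so pauses occupy $O(rT/P+rM)=\tilde O(T/B+M)$ steps.

In both cases the regret is $\tilde O(MB+T/B)$. The excluded events add $O(1)$. ∎
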